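\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\xs}{x^{\star}}
\newcommand{\xbar}{\overline{x}}
\newcommand{\bb}{\overline{\beta}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\Fil}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]

\begin{document}
\title{Exact Asynchronous Gradient-Push without Extra Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asynchronous Gradient-Push minimizes a sum of smooth strongly convex functions over a directed network whose agents never wait for one another. With the step-sizes analyzed by Assran and Rabbat it reaches only a neighborhood of the minimizer, because fast agents are over-represented. We remove this bias by changing the step-size alone: each agent uses a constant times its current push-sum weight, divided by the total weight it has processed. The messages are unchanged, and no global clock or knowledge of update rates is needed. Under bounded delays, the squared error of every agent's last iterate is $O(1/k^2)$. On any graph that is not complete, no choice of non-negative, data-independent step-sizes improves this order. We also prove a finite-time bound that is polynomial in the delay bound, where earlier analyses are exponential. If the links deliver messages in order, then the delays may be unbounded: a local average of the iterates converges to the minimizer, and neither the parameters nor the rate per epoch depend on the delays.
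\end{abstract}

\section{Introduction}

Our subject is the problem
\begin{equation}\label{eq:problem}
\text{minimize}_{x\in\R^d}\quad F(x):=\sum_{i=1}^n f_i(x),
\end{equation}
in which $n\ge2$ and the smooth, strongly convex function $f_i$ is known only to agent $i$. The agents exchange messages over directed links. They have no control over their speeds or over the transit times of their messages.

Assran and Rabbat~\cite{AR} introduced Asynchronous Gradient-Push (AGP) for this setting. Their main theorems concern a \emph{re-weighted} objective, in which $f_i$ is weighted by the sum of the step-sizes of agent $i$. The stated bound on the time-averaged squared distance to its minimizer is at best $O(K^{-1/2})$ after $K$ time-indices. It requires bounded delays, and step-sizes that are exponentially small in the delay bound. The minimizer $\xs$ of~\eqref{eq:problem} is recovered only if the update rates are equal or known in advance.

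Later methods reach $\xs$ by adding a counter to each message, a global clock, or a vector of local state. We show that none of these is necessary. The push-sum weights that AGP already transmits contain enough information to balance the agents.

\subsection{Asynchronous Gradient-Push with Weight-Proportional Step-Sizes}

Algorithm~\ref{alg} is AGP, with a particular step-size rule in line~\ref{line:rule}. Here $N_i$ is the number of out-neighbors of agent $i$, itself included. The constant $B>0$ is common to all agents, and $M$ bounds the Lipschitz constants of the gradients.

\begin{algorithm}[h]
\caption{AGP with weight-proportional step-sizes, at agent $i$}\label{alg}
\begin{algorithmic}[1]
\State Choose $x_i\in\R^d$; set $y_i\gets1$ and $s_i\gets BM$
\Loop
\State $z_i\gets x_i/y_i$
\State $\alpha_i\gets By_i/s_i$, then $s_i\gets s_i+y_i$\label{line:rule}
\State $x_i\gets x_i-\alpha_i\nabla f_i(z_i)$
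\State $(x_i,y_i)\gets(x_i,y_i)/N_i$; send this pair to every other out-neighbor
\State Add to $(x_i,y_i)$ all pairs received since the previous pass
\EndLoop
\end{algorithmic}
\end{algorithm}

The rule rests on conservation of weight. An agent that runs faster handles smaller portions of weight, and its total $s_i$ stays within a constant of $n\pi_iT$. Here $T$ is common to all agents and $\pi$ depends only on the graph. The step-sizes of agent $i$ therefore add up to about $B\ln s_i\approx B\ln T+B\ln(n\pi_i)$. The unknown $\pi_i$ appears only in an additive constant, so all agents accumulate step-size at the same pace.

\subsection{Related Work}

\subsubsection*{Gradient-Push under Asynchrony}
Gradient-push~\cite{NO} combines gradient steps with the push-sum protocol~\cite{KDG}. The closest work to ours, besides~\cite{AR}, is AsySPA, by Zhang and You~\cite{ZY}. We take from it the principle that the bias disappears when the cumulative step-sizes are equalized. AsySPA achieves this by attaching a counter to every message, and it is analyzed for Lipschitz convex functions. Spiridonoff, Olshevsky and Paschalidis~\cite{SOP} compute the step-sizes from a global time index. They allow noisy gradients, and without noise their bound on the squared error is $O(k^{-3/2})$. Both papers assume bounded delays, and their constants are exponential in the delay bound. Step-sizes based on local update counts~\cite{Borkar,Nedic} need no communication, but their guarantees use statistical regularity of the activations or very slow step-size sequences. Worker-specific step-sizes have also been used with a parameter server~\cite{MMR}.

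\subsubsection*{Other Asynchronous Methods}
ASY-SONATA~\cite{TSS} and APPG~\cite{APPG} converge linearly by tracking the gradient, which takes two vectors per message. They assume bounded delays, and their step-size and rate estimates are again exponential in the delay bound. Pang~\cite{Pang} obtains linear convergence with a dual ascent method that stores a dual vector at each agent. The methods of Wu et al.~\cite{WLMJ} tolerate unbounded delays with delay-free parameters, but they use undirected graphs and are inexact. One can also simulate a synchronous method by making agents wait~\cite{Awerbuch}. Our rates are sublinear, so the linearly convergent methods are faster when the delay bound is fixed and the target error tends to zero. Theorem~\ref{th:lower} shows that this is inherent in AGP.

\subsubsection*{Tools}
Abiteboul, Preda and Cobena~\cite{APC} showed, in their OPIC algorithm for ranking web pages, that the cumulative flow of a conserved quantity is proportional to the stationary distribution under any fair order of updates. Theorem~\ref{th:clock} is a version of this fact with delays, with a hitting-time error bound like those for rotor walks~\cite{HP}. Our finite-time proofs reduce AGP to a gradient method driven by a Markov chain, as in~\cite{JRJ}. They then use the Poisson equation~\cite{BMP} and the hyperbolic cosine argument of Pinelis~\cite{Pinelis}.

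\subsection{Contributions and Paper Organization}

Let $\tau$ be a bound on the delays, when there is one.
\begin{itemize}
\item \emph{Exact convergence at the optimal order.} Under bounded delays, Algorithm~\ref{alg} converges to $\xs$ for every $B>0$. If $B$ exceeds the inverse of the strong convexity modulus, every last iterate has squared error $O(1/k^2)$ (Theorem~\ref{th:exact}). Even step-sizes chosen with knowledge of the whole schedule cannot give $o(1/k^2)$ (Theorem~\ref{th:lower}).
\item \emph{Polynomial dependence on the delays.} For suitable $B$, the squared error of every last iterate is $O(\tau^3/k)$, and $O(\tau^2/k)$ if links deliver in order (Theorem~\ref{th:finite}). The constants are explicit.
\item \emph{Unbounded delays.} If links deliver in order, a local average converges to $\xs$ for every $B>0$, under arbitrary finite delays. For $B$ above a delay-independent threshold, its squared error after $e$ epochs is $O(1/e)$, uniformly over schedules (Theorem~\ref{th:unbounded}).
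\end{itemize}
We know of no published guarantee of the last two kinds for gradient-push under adversarial asynchrony. Their proofs avoid the exponential constants because they never use consensus between the agents. We also show that the diminishing step-size theorem of~\cite{AR} does not hold as stated when update rates vary over time (Proposition~\ref{prop:counter}). None of our proofs relies on results of~\cite{AR}.

Sec.~\ref{sec:model} sets up the model and Sec.~\ref{sec:clock} describes the clock carried by the weights. Sec.~\ref{sec:main} states the convergence results, Sec.~\ref{sec:analysis} proves them, and Sec.~\ref{sec:conclusion} lists what remains open.

\section{System Model}\label{sec:model}

\subsection{Communication}
Throughout, the graph is directed, static and strongly connected, with a self-loop at every agent. Put $N:=\max_iN_i$. Let $P$ be the transition matrix of the random walk that moves from $i$ to a uniformly chosen out-neighbor, and let $\pi$ be its stationary distribution. Let $\phi_i(j)$ be the expected time for the walk to reach $i$ from $j$, with $\phi_i(i)=0$, and put
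\[
H:=\max\Big\{\max_{i,j}\phi_i(j),\ \max_i 1/\pi_i\Big\}.
\]
First-step analysis and the formula $1/\pi_i$ for the mean return time give
\begin{equation}\label{eq:hit}
(P\phi_i)(j)-\phi_i(j)=\ind\{j=i\}/\pi_i-1 .
\end{equation}
The number $H$ depends only on the graph, and it can be exponential in $n$. If every agent has equal in- and out-degree, then $H\le n^2N$. Indeed, in that case $\pi_i\ge N_i/(nN)$, so~\eqref{eq:hit} gives $\phi_i(j)\le nN$ for every out-neighbor $j$ of $i$, and hitting times obey the triangle inequality.

\subsection{Discrete Event Sequence}
At each time-index $k=0,1,\dots$ a non-empty set $\Act[k]$ of agents is activated, and $\Act[0]$ contains all agents. We put $\delta_i[k]:=\ind\{i\in\Act[k]\}$, and a term multiplied by $\delta_i[k]=0$ is read as zero.

At the activation $(i,k)$, agent $i$ holds a pair $(x_i[k],y_i[k])$ and forms $z_i[k]:=x_i[k]/y_i[k]$. It then creates, for each of its $N_i$ out-neighbors, one \emph{share}
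\begin{equation}\label{eq:share}
\frac1{N_i}\Big(x_i[k]-\alpha_i[k]\nabla f_i(z_i[k]),\ y_i[k]\Big).
\end{equation}
Each share is \emph{used} by exactly one later activation of its addressee. The share that an agent addresses to itself is used by its next activation. The pair held at an activation is the sum of the shares used there. The initial pairs $(x_i[0],1)$ count as shares that are used at index $0$.

A \emph{schedule} specifies the sets $\Act[k]$ and the activation that uses each share. It is arbitrary and deterministic. The second component of a share is its \emph{weight}, and the quotient of the two components is its \emph{ratio}. A share is \emph{live} at $k$ if it is created before $k$ and used at $k$ or later. The live weights always sum to $n$. The network average $\xbar[k]$ is $1/n$ times the sum of the first components of the live shares, so
\begin{equation}\label{eq:avg}
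\xbar[k+1]=\xbar[k]-\frac1n\sum_i\delta_i[k]\alpha_i[k]\nabla f_i(z_i[k]).
\end{equation}

\subsection{Delays}
\begin{definition}
A schedule is \emph{$\tau$-bounded} if every share is used at most $\tau$ indices after its creation. It is \emph{in-order} if, on each edge, no share is used strictly before a share that was created earlier. An \emph{epoch} that starts at index $k$ ends, and the next one starts, as soon as all shares live at $k$ have been used. The first epoch starts at $0$.
\end{definition}
The schedules of~\cite{AR} are $\tau$-bounded, with $\tau$ the sum of the bounds on message and processing delays. In-order delivery is provided by TCP and by point-to-point MPI. It places no bound on delays or on relative speeds.

\section{The Weight Clock}\label{sec:clock}

\subsection{Formulation of the Weight Clock}
Define the weight processed by agent $i$, and the \emph{weight clock}, by
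\[
Y_i[k]:=\sum_{k'<k}\delta_i[k']y_i[k'],\qquad T[k]:=\frac1n\sum_iY_i[k].
\]
Both depend only on the schedule. The clock gains at most $1$ per index, and at least $1$ per epoch. Hence $T[k]$ is at least the number of completed epochs, and
\begin{equation}\label{eq:Tk}
k/\tau-1\le T[k]\le k\qquad\text{for $\tau$-bounded schedules.}
\end{equation}
We call $\Lambda\ge1$ a \emph{lag bound} if $T[k']-T[k]\le\Lambda$ whenever a share created at $k$ is used at $k'$.

\subsection{Main Results for the Weight Clock}
\begin{theorem}[Every Agent Reads the Same Clock]\label{th:clock}
For every schedule, every agent $i$ and every $k$,
\[
\left|\frac{Y_i[k]}{n\pi_i}-T[k]\right|\le H .
\]
\end{theorem}

\begin{corollary}[Lag Bounds]\label{cor:lag}
A $\tau$-bounded schedule has lag bound $\tau$. An in-order schedule has lag bound $(N+2)H$, whatever its delays.
\end{corollary}
\begin{proof}
The first claim holds because $T$ gains at most $1$ per index. For the second, let a share created by $i$ at $k$ be used at $k'$. All shares created on the same edge during $[k,k')$ are live at $k'$. Their total weight $(Y_i[k']-Y_i[k])/N_i$ is therefore at most $n$. Theorem~\ref{th:clock} now gives $T[k']-T[k]\le N_i/\pi_i+2H$.
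\end{proof}
In other words, a stalled link or agent traps the weight that reaches it, and so it stops the clock.

\section{Asynchronous Gradient-Push}\label{sec:main}

\subsection{Formulation of the Step-Size Rule}
\begin{assumption}[Convexity and Smoothness]\label{ass}
Each $f_i$ is $\mu$-strongly convex, with $\mu>0$, and has an $M$-Lipschitz gradient.
\end{assumption}
This assumption is in force from now on. Put
\[
\kappa:=M/\mu,\qquad \beta:=\mu B,\qquad g_i:=\nabla f_i(\xs),\qquad
R:=\max_i\max\big\{\norm{x_i[0]-\xs},\ \norm{g_i}/\mu\big\}.
\]
Note that $\sum_ig_i=0$. We assume $R>0$, since otherwise all iterates equal $\xs$. The rule of Algorithm~\ref{alg} is
\begin{equation}\label{eq:rule}
\alpha_i[k]=\frac{B\,y_i[k]}{s_i[k]},\qquad s_i[k]:=BM+Y_i[k].
\end{equation}
For any step-sizes, we call $\eta_i[k]:=\alpha_i[k]/y_i[k]$ the \emph{effective step-size}. Under~\eqref{eq:rule} it is at most $1/M$, however small the weights become.

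\subsection{Main Results for Asynchronous Gradient-Push}
Statements about $z_i[k]$ refer to indices with $i\in\Act[k]$.

\begin{theorem}[Exact Convergence under Bounded Delays]\label{th:exact}
Use~\eqref{eq:rule} with any $B>0$ on a $\tau$-bounded schedule. Then $\norm{\xbar[k]-\xs}$ and all $\norm{z_i[k]-\xs}$ are
\[
O(1/k)\ \text{ if }\beta>1,\qquad O(\ln k/k)\ \text{ if }\beta=1,\qquad O(k^{-\beta})\ \text{ if }\beta<1 .
\]
\end{theorem}
The choice $B=2/\mu$ thus gives squared error $O(1/k^2)$ with no knowledge of $n$, $\tau$, $\pi$ or the update rates.

\begin{theorem}[Optimality of the Rate]\label{th:lower}
Let $\mu<M$, let the graph be non-complete, and fix any $\tau$-bounded schedule and any numbers $\alpha_i[k]\ge0$. Then there are functions $f_i(x)=\frac q2x^2+g_ix$ on $\R$, with $q\in[\mu,M]$, for which AGP with these step-sizes and with $x_i[0]=1$ satisfies
\[
\limsup_{k\to\infty}\ k\max_{i\in\Act[k]}|z_i[k]-\xs|>0 .
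\]
\end{theorem}
The step-sizes here may depend on the graph and on the entire schedule, so the theorem covers~\eqref{eq:rule} and the step-size rules of~\cite{AR,ZY,SOP}. Complete graphs must be excluded, since synchronous AGP on them is ordinary gradient descent.

The constants in Theorem~\ref{th:exact} may be exponential in $n\tau$. The next two theorems give a slower rate with explicit polynomial constants.

\begin{theorem}[Finite-Time Bound for the Last Iterate]\label{th:finite}
Use~\eqref{eq:rule} on a schedule with lag bound $\Lambda$, and let $\beta\ge2n\Lambda$. Then at every activation $(i,k)$,
\begin{equation}\label{eq:finite}
\norm{z_i[k]-\xs}^2\le\frac{24\,\beta HR^2}{T[k]+1}\Big(\kappa+6nH\ln\frac{2\beta}{y_i[k]}\Big).
\end{equation}
The same bound holds for $\norm{\xbar[k]-\xs}^2$ at every $k$, with $n$ in place of $y_i[k]$.
\end{theorem}

\begin{corollary}[Polynomial Dependence on the Delay Bound]\label{cor:poly}
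If the schedule is also $\tau$-bounded, then for $k\ge1$
\[
\norm{z_i[k]-\xs}^2\le\frac{24\,\beta HR^2\,\tau}{k}\Big(\kappa+6nH\big(\ln2\beta+n\tau\ln N\big)\Big).
\]
\end{corollary}
\begin{proof}
Insert~\eqref{eq:Tk} and the bound $y_i[k]\ge N^{-n\tau}$ of Lemma~\ref{lem:mix} below into~\eqref{eq:finite}.
\end{proof}
The choice $\beta=2n\tau$ is always admissible, and gives $O(\tau^3/k)$. For in-order schedules one can take $\beta=2n(N+2)H$, which does not involve $\tau$. This gives $O(\tau^2/k)$ at each agent and $O(\tau/k)$ for the network average.

Without a delay bound, $y_i[k]$ can be arbitrarily small. Agent $i$ can then report the average
\[
\widehat z_i[k]:=\frac{\sum_{k'<k}\delta_i[k']\,s_i[k']\,x_i[k']}{\sum_{k'<k}\delta_i[k']\,s_i[k']\,y_i[k']},\qquad k\ge1,
\]
which it computes locally and never transmits.

\begin{theorem}[Convergence under Unbounded Delays]\label{th:unbounded}
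Use~\eqref{eq:rule} with any $B>0$ on a schedule with lag bound $\Lambda$. Put $\bb:=\max\{\beta,2n\Lambda\}$ and $\rho:=\beta/\bb\in(0,1]$. There is an absolute constant $C_0$ such that, for all $i$ and all $k\ge1$,
\[
\norm{\widehat z_i[k]-\xs}^2\le C_0R^2\,\frac{\bb H(\kappa+nH^2)}{T[k]^{\rho}} .
\]
\end{theorem}

\begin{corollary}[Delay-Free Complexity]
On every in-order schedule, $\widehat z_i[k]\to\xs$ for all $i$ and every $B>0$. If $\beta=2n(N+2)H$, then $\norm{\widehat z_i[k]-\xs}^2\le\varepsilon R^2$ after $O\big(nNH^2(\kappa+nH^2)/\varepsilon\big)$ epochs, with an absolute implied constant.
\end{corollary}
\begin{proof}
Take $\Lambda=(N+2)H$. Every share is eventually used, so every epoch ends and $T[k]\to\infty$.
\end{proof}

Finally, we examine the rule $\alpha_i[k]=B/c_i[k]^\theta$ of~\cite{AR}, where $c_i[k]:=\sum_{k'\le k}\delta_i[k']$. Let $\xs_K$ minimize the re-weighted objective $\sum_ip_i[K]f_i$, where $p_i[K]:=\sum_{k<K}\delta_i[k]\alpha_i[k]$.

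\begin{proposition}[Local Counters Do Not Suffice]\label{prop:counter}
Let $\theta\in(1/2,1)$ and $0<B\le1/16$. There are two quadratic functions and a $2$-bounded in-order schedule for which this rule gives $\xs_K\to\xs$, but
\[
\frac1K\sum_{k<K}\norm{\xbar[k]-\xs_K}^2\to\frac19 .
\]
\end{proposition}
Theorem~5 in the arXiv version of~\cite{AR} asserts that this average is $O(K^{\theta-1})$. The gap is in Lemma~3 there, where a vector that depends on the agent is taken out of a sum over agents.

\section{Analysis}\label{sec:analysis}

\subsection{Preliminaries}
We follow one randomly chosen \emph{particle} of weight. It starts at time $k_0=0$ at a uniformly chosen agent $i_0$. At the activation $(i_m,k_m)$ it picks one of the $N_{i_m}$ new shares uniformly, independently of the past. It stays on that share until the activation $(i_{m+1},k_{m+1})$ that uses it. The particle is the only source of randomness below.

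Whatever the schedule, $(i_m)$ is a Markov chain with transition matrix $P$, and $k_m$ is measurable with respect to $\Fil_m:=\sigma(i_0,\dots,i_m)$. By induction on time, the particle passes through a share or activation of weight $y$ with probability $y/n$. The index
\[
\ell(k):=\min\{m:k_m\ge k\}
\]
is a stopping time bounded by $k$. For every function $\psi$ of an activation,
\begin{equation}\label{eq:occ}
\E\sum_{m<\ell(k)}\psi(i_m,k_m)=\frac1n\sum_{k'<k}\sum_i\delta_i[k']y_i[k']\psi(i,k').
\end{equation}
In particular, $\E\,\ell(k)=T[k]$.

Suppose now that $0\le\eta_i[k]\le1/M$ at all activations. By co-coercivity, the map $\nabla f_i-\frac{M+\mu}2\mathrm{Id}$ is $\frac{M-\mu}2$-Lipschitz. Hence for each activation there is a matrix $Q_i[k]$, equal to $\frac{M+\mu}2I$ plus a matrix of rank at most one and norm at most $\frac{M-\mu}2$, such that $\nabla f_i(z_i[k])=g_i+Q_i[k](z_i[k]-\xs)$. It satisfies
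\begin{equation}\label{eq:Q}
\norm{Q_i[k]}\le M,\qquad \norm{I-\eta_i[k]Q_i[k]}\le1-\mu\eta_i[k].
\end{equation}
These matrices come from the actual run of the algorithm, so they are deterministic. Put $\eta_m:=\eta_{i_m}[k_m]$, $a_m:=\mu\eta_m\le1$ and $A_m:=I-\eta_mQ_{i_m}[k_m]$. Give the particle the values
\begin{equation}\label{eq:U}
U_0:=x_{i_0}[0]-\xs,\qquad U_{m+1}:=A_mU_m-\eta_mg_{i_m}.
\end{equation}
Thus its value is $U_m$ on the share that leads to $(i_m,k_m)$, and at that activation.

\begin{lemma}\label{lem:particle}
If $0\le\eta_i[k]\le1/M$ at all activations, then $\norm{U_m}\le R$ for all $m$. The ratio of any share, minus $\xs$, is the conditional mean of the particle's value given that it is on this share. Moreover,
\[
z_i[k]-\xs=\E\big[U_{\ell(k)}\mid\text{the particle visits }(i,k)\big],\qquad \xbar[k]-\xs=\E\,U_{\ell(k)} .
\]
\end{lemma}
\begin{proof}
The bound follows from $\norm{U_{m+1}}\le(1-a_m)\norm{U_m}+a_mR$. For the rest, use induction on time. Adding shares averages their ratios in proportion to their weights, which are proportional to their probabilities. This gives the formulas for $z_i[k]$ and $\xbar[k]$ from the claim for the shares live at $k$. By~\eqref{eq:share}, each share created at $(i,k)$ has ratio
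\[
\xs+(I-\eta_i[k]Q_i[k])(z_i[k]-\xs)-\eta_i[k]g_i .
\]
This is the affine map in~\eqref{eq:U}, and the choice of share is independent of the past.
\end{proof}

The next lemma is the usual consensus estimate. Part~(b) is not used in Theorems~\ref{th:finite} and~\ref{th:unbounded}.

\begin{lemma}\label{lem:mix}
Let the schedule be $\tau$-bounded.
(a) At every activation, $y_i[k]\ge N^{-n\tau}$.
(b) If $0\le\eta_i[k]\le1/M$ and $\eta_i[k]=O(k^{-\theta})$ with $\theta>0$, then $\norm{z_i[k]-\xbar[k]}=O(k^{-\theta})$.
\end{lemma}
\begin{proof}
From any share live at $k$, the particle can reach any agent $j$ before index $k+n\tau$. Along self-loops it can then reach any activation $(j,k')$ with $k'\ge k+n\tau$. Such a route makes at most one choice per index, so its conditional probability is at least $N^{-(k'-k)}$. Taking $k=k'-n\tau$ proves~(a) for $k'\ge n\tau$. For smaller $k'$, self-loops alone give $y_j[k']\ge N^{-k'}$.

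For~(b), let $\Delta[k]$ be the diameter of the set of ratios of shares live at $k$, and put $J:=(n+1)\tau$. Fix a share $S$ live at $k$. Every share $S'$ live at $k+J$ was created at index $k+n\tau$ or later. Hence
\[
\Prob(S\mid S')\ge\Prob(S)\,\Prob(S'\mid S)\ge\omega:=n^{-1}N^{-n\tau-1-J}.
\]
During $[k,k+J)$ the particle's value changes by $O(k^{-\theta})$. By Lemma~\ref{lem:particle} and the Markov property, the ratio of $S'$ is within $O(k^{-\theta})$ of a convex combination of the ratios at $k$ that gives $S$ a coefficient of at least $\omega$. So $\Delta[k+J]\le(1-\omega)\Delta[k]+O(k^{-\theta})$, and therefore $\Delta[k]=O(k^{-\theta})$. Both $z_i[k]$ and $\xbar[k]$ lie in the convex hull of the ratios at $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:clock}}
By~\eqref{eq:hit}, the process $\phi_i(i_m)-\sum_{m'<m}(\ind\{i_{m'}=i\}/\pi_i-1)$ is a martingale. Optional stopping at $\ell(k)$ and~\eqref{eq:occ} give
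\[
\frac{Y_i[k]}{n\pi_i}-T[k]=\E\,\phi_i(i_{\ell(k)})-\E\,\phi_i(i_0).
\]
Both expectations lie in $[0,H]$. \qed

\subsection{Proof of Theorem~\ref{th:exact}}
Theorem~\ref{th:clock} gives $s_i[k]=n\pi_iT[k]+O(1)$, and $T[k]$ is of order $k$ by~\eqref{eq:Tk}. So $\eta_i[k]$ and $\alpha_i[k]$ are $O(1/k)$, and Lemma~\ref{lem:mix} gives $\norm{z_i[k]-\xbar[k]}=O(1/k)$. It remains to bound $\xbar[k]-\xs$.

Since $s_i[k+1]-s_i[k]=\delta_i[k]y_i[k]\le n$, we have
\[
\delta_i[k]\alpha_i[k]=B\ln\frac{s_i[k+1]}{s_i[k]}+O(k^{-2}).
\]
The remainders are summable, with tails $O(1/k)$. Hence there are constants $C_i$ such that
\begin{equation}\label{eq:cum}
p_i[k]=\sum_{k'<k}\delta_i[k']\alpha_i[k']=B\ln T[k]+C_i+O(1/k).
\end{equation}
Because $\sum_ig_i=0$, the vector $r[k]:=\frac1n\sum_i(p_i[k]-C_i)g_i$ is $O(1/k)$.

Put $G_k:=I-\frac1n\sum_i\delta_i[k]\alpha_i[k]Q_i[k]$. This is a convex combination of $I$ and the matrices $I-\eta_i[k]Q_i[k]$, the latter with coefficients $\delta_i[k]y_i[k]/n$. By~\eqref{eq:Q},
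\[
\norm{G_k}\le1-\frac\mu n\sum_i\delta_i[k]\alpha_i[k],\qquad \norm{G_k-I}=O(1/k).
\]
From~\eqref{eq:avg} and the consensus estimate,
\[
\xbar[k+1]-\xs=G_k(\xbar[k]-\xs)-(r[k+1]-r[k])+O(k^{-2}).
\]
So $w[k]:=\xbar[k]-\xs+r[k]$ satisfies $w[k+1]=G_kw[k]+O(k^{-2})$. By~\eqref{eq:cum} and~\eqref{eq:Tk}, uniformly in $1\le k'\le k$,
\[
\prod_{j=k'}^{k-1}\norm{G_j}\le\exp\Big(-\frac\mu n\sum_i(p_i[k]-p_i[k'])\Big)=O\big((k'/k)^\beta\big).
\]
Therefore $\norm{w[k]}=O\big(k^{-\beta}\sum_{j=1}^kj^{\beta-2}\big)$, which gives the three stated rates. \qed

\subsection{Proof of Theorem~\ref{th:lower}}
Consider the problems in the statement with $\sum_ig_i=0$, so that $\xs=0$. Suppose that $\max_{i\in\Act[k]}|z_i[k]|=o(1/k)$ for all of them.

\emph{The step-sizes must be $o(1/k)$.} An activation $(j,k')$ uses at most $n\tau$ shares, created at activations $(l,k)$ with $k'-\tau\le k<k'$. All numerators $x_l[k]=y_l[k]z_l[k]$ are $o(1/k)$. Summing~\eqref{eq:share} over these shares therefore gives
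\begin{equation}\label{eq:small}
\sum_{(l,k)}\frac{\alpha_l[k]}{N_l}\,\big(g_l+o(1)\big)=o(1/k').
\end{equation}
Choose agents $i\ne i'$ with no edge from $i'$ to $i$. Take $g_{i'}=1-n$ and $g_l=1$ for $l\ne i'$. For $j=i$ and large $k'$, all terms in~\eqref{eq:small} are non-negative. Each activation of $i$ appears in the sum for the next one, so $\alpha_i[k]=o(1/k)$.

Next take $g_i=1-n$ and $g_l=1$ for $l\neq i$. The terms from agent $i$ are now known to be $o(1/k')$, and the others are non-negative for large $k'$. The same argument gives $\alpha_j[k]=o(1/k)$ for every $j$. By Lemma~\ref{lem:mix}(a), $\eta_j[k]=o(1/k)$ as well.

\emph{Such step-sizes are too small.} Take all $g_i=0$. For each $k$ pick some $i\in\Act[k]$, and write $z_i[k]=\chi_k(q)$. This is a polynomial in $q$ with $\chi_k(0)=1$. The algorithm only averages ratios and multiplies them by factors $1-q\eta_j[k']$. So for complex $q$ with $|q|\le2M$,
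\[
|\chi_k(q)|\le\prod_{k'<k}\Big(1+2M\max_{j\in\Act[k']}\eta_j[k']\Big)=k^{o(1)}.
\]
The closed sets $\{q\in[\mu,M]:\sup_kk|\chi_k(q)|\le C\}$, for $C=1,2,\dots$, cover $[\mu,M]$. By Baire's theorem, one of them contains a non-degenerate closed interval $\mathcal I$. Let $\omega\in(0,1)$ be the harmonic measure of $\mathcal I$ at $0$ in the domain $\{|q|<2M\}\setminus\mathcal I$. The two-constants theorem~\cite[Sec.~4.3]{Ransford} states that every polynomial $\chi$ satisfies
\[
|\chi(0)|\le\Big(\max_{\mathcal I}|\chi|\Big)^{\omega}\Big(\max_{|q|=2M}|\chi|\Big)^{1-\omega}.
\]
Hence $1\le(C/k)^\omega k^{o(1)}$, which is false for large $k$. \qed

\subsection{A Decomposition of the Particle's Value}
In this subsection and the next two we use~\eqref{eq:rule}, and $\Lambda,\bb,\rho$ are as in Theorem~\ref{th:unbounded}. Put
\[
D:=\kappa\bb H,\qquad u_m:=T[k_m]+D,\qquad b:=3\beta HR .
\]
Note that $D\ge2n\Lambda H\ge4H$, and that $0\le u_{m+1}-u_m\le\Lambda$.

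\begin{lemma}\label{lem:dec}
We have $a_m\ge\beta/(nu_m)$. There is an $(\Fil_m)$-adapted sequence $X_m\in\R^d$ with $X_0=0$ such that
\begin{equation}\label{eq:dec1}
u_m^\rho\norm{U_m}\le12RD^\rho+\norm{X_m},\qquad \norm{X_{m+1}}\le\norm{X'_m+\zeta_{m+1}} .
\end{equation}
Here $X'_m$ is $\Fil_m$-measurable, and
\begin{equation}\label{eq:dec2}
\norm{X'_m}\le(1-a_m/2)\norm{X_m},\qquad \E[\zeta_{m+1}\mid\Fil_m]=0,\qquad \norm{\zeta_{m+1}}\le b\,u_m^{\rho-1}.
\end{equation}
\end{lemma}
\begin{proof}
Put $\sigma_m:=s_{i_m}[k_m]/(n\pi_{i_m})$. Since $BM=\kappa\beta$, Theorem~\ref{th:clock} gives
\[
u_m-2D\le T[k_m]-H\le\sigma_m\le T[k_m]+H+\kappa\beta H/n\le u_m .
\]
Hence $a_m=\beta/(n\pi_{i_m}\sigma_m)\ge\beta/(nu_m)$. Since $\rho\Lambda\le\beta/(2n)$, it follows that
\begin{equation}\label{eq:growth}
(u_{m+1}/u_m)^\rho\le1+\rho\Lambda/u_m\le1+a_m/2\le3/2 .
\end{equation}

Define $h(j):=-\sum_i\phi_i(j)g_i$. By~\eqref{eq:hit} and $\sum_ig_i=0$, it solves the Poisson equation $h(j)-(Ph)(j)=g_j/\pi_j$. Put $\gamma_m:=B/(nu_m)$ and $\xi_{m+1}:=h(i_{m+1})-(Ph)(i_m)$. Then $\E[\xi_{m+1}\mid\Fil_m]=0$. Also $\norm{h(j)}\le nH\mu R$, so
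\begin{equation}\label{eq:h}
\gamma_m\norm{h(j)}\le\beta HR/u_m\le RD/(\kappa u_m)\qquad\text{for all }j .
\end{equation}
Because $\gamma_m/\pi_{i_m}=\eta_m\sigma_m/u_m$, we can write
\[
\eta_mg_{i_m}=\gamma_m\big(h(i_m)-h(i_{m+1})+\xi_{m+1}\big)+\eta_m(1-\sigma_m/u_m)g_{i_m}.
\]
So $W_m:=U_m-\gamma_mh(i_m)$ satisfies $W_{m+1}=A_mW_m+r_m-\gamma_m\xi_{m+1}$, where
\[
r_m:=(A_m-I)\gamma_mh(i_m)+(\gamma_m-\gamma_{m+1})h(i_{m+1})-\eta_m(1-\sigma_m/u_m)g_{i_m}.
\]
The first term has norm at most $a_mRD/u_m$, by~\eqref{eq:h} and $\norm{A_m-I}\le\kappa a_m$. The second has norm at most
\[
\beta HR\Lambda/u_m^2\le a_mn\Lambda HR/u_m\le a_mRD/(2u_m).
\]
The third has norm at most $2a_mRD/u_m$. Thus $\norm{r_m}\le\frac72a_mRD/u_m$.

Split $W_m=Z_m+V_m$, where $Z_0:=W_0$, $V_0:=0$ and
\[
Z_{m+1}:=A_mZ_m+r_m,\qquad V_{m+1}:=A_mV_m-\gamma_m\xi_{m+1}.
\]
Use~\eqref{eq:growth}, the inequality $(1+a_m/2)(1-a_m)\le1-a_m/2$, and $Du_m^{\rho-1}\le D^\rho$. They give
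\[
u_{m+1}^\rho\norm{Z_{m+1}}\le\Big(1-\frac{a_m}2\Big)u_m^\rho\norm{Z_m}+\frac{a_m}2\cdot\frac{21}2RD^\rho .
\]
Since $u_0=D$ and $\norm{Z_0}\le2R$, induction gives $u_m^\rho\norm{Z_m}\le11RD^\rho$. By~\eqref{eq:h}, also $u_m^\rho\gamma_m\norm{h(i_m)}\le RD^\rho$. This proves the first part of~\eqref{eq:dec1} with $X_m:=u_m^\rho V_m$.

The remaining claims follow from~\eqref{eq:growth} and~\eqref{eq:h}, with
\[
X'_m:=(1+a_m/2)A_mX_m,\qquad \zeta_{m+1}:=-(1+a_m/2)u_m^\rho\gamma_m\xi_{m+1}. \qedhere
\]
\end{proof}

In the next two proofs we fix $k$ and write
\[
\ell:=\ell(k),\qquad T:=T[k],\qquad u:=T+D,\qquad \epsilon:=\beta/(2nu).
\]
For $m<\ell$ we have $u_m\le u$, and so $a_m/2\ge\epsilon$. Also $u_\ell\ge u$. We will use the following elementary fact, which holds because $\min\{1,v\}^2\le v$ for $v\ge0$:
\begin{equation}\label{eq:elem}
0\le t\le R\min\{1,v+v'\},\quad v,v'\ge0\qquad\Longrightarrow\qquad t^2\le2R^2(v+v'^2).
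\end{equation}

\subsection{Proof of Theorem~\ref{th:finite}}
Here $\rho=1$ and $D=\kappa\beta H$. To bound $z_i[k]$, let $\mathcal S$ be the event that the particle visits $(i,k)$, and let $y:=y_i[k]$. To bound $\xbar[k]$, let $\mathcal S$ be the sure event, and let $y:=n$. In both cases $\Prob(\mathcal S)=y/n$. By Lemmas~\ref{lem:particle} and~\ref{lem:dec}, the distance to $\xs$ is at most $R$, and at most
\begin{equation}\label{eq:target}
\big(12RD+\E[\,\norm{X_\ell}\mid\mathcal S\,]\big)/u .
\end{equation}

Put $L:=\ln(2\beta/y)>0$. We prove~\eqref{eq:finite} with the denominator $u\ge T+1$. If $L\epsilon>1$, that bound exceeds $R^2$ and there is nothing to prove. Otherwise put $\lambda:=\sqrt{L\epsilon}/b$, so that $\lambda b\le1$.

The function $\Psi(v):=\cosh(\lambda\norm v)$ is smooth, and its Hessian has norm at most $\lambda^2\Psi(v)$. Also $\Psi(v+t\zeta)\le e^t\Psi(v)$ when $\norm\zeta\le b$ and $t\ge0$. Apply Taylor's formula, with $\int_0^1(1-t)e^t\,dt\le1$, and use~\eqref{eq:dec1} and~\eqref{eq:dec2}. For $m<\ell$ this gives
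\[
\E[\Psi(X_{m+1})\mid\Fil_m]\le(1+\lambda^2b^2)\Psi(X'_m)\le e^{L\epsilon}\,\Psi(X_m)^{1-\epsilon}\le\Psi(X_m)+\epsilon e^L .
\]
The second inequality uses the convexity of $\ln\cosh$, and the third is the weighted arithmetic--geometric mean inequality. Since $\E\,\ell=T$ and $\beta\ge2n$, optional stopping yields
\[
\E\,\Psi(X_\ell)\le1+\epsilon Te^L\le(\beta/n)e^L .
\]
By Jensen's inequality,
\[
\exp\big(\lambda\,\E[\,\norm{X_\ell}\mid\mathcal S\,]\big)\le\frac{2\,\E\,\Psi(X_\ell)}{\Prob(\mathcal S)}\le e^{2L}.
\]
So $\E[\,\norm{X_\ell}\mid\mathcal S\,]\le2L/\lambda=R\sqrt{72\,n\beta H^2Lu}$. Inserting this into~\eqref{eq:target} and using~\eqref{eq:elem}, the squared distance is at most $2R^2(12\kappa\beta H+72n\beta H^2L)/u$. \qed

\subsection{Proof of Theorem~\ref{th:unbounded}}
The point $\widehat z_i[k]$ is a convex combination of iterates, so it is within $R$ of $\xs$. This settles the case $T<D$. Assume $T\ge D$, so that $u\le2T$ and $T\ge4H$.

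For $m<\ell$, Lemma~\ref{lem:dec} and $u_m\ge1$ give
\[
\E\big[\norm{X_{m+1}}^2\mid\Fil_m\big]\le(1-\epsilon)\norm{X_m}^2+b^2u_m^{\rho-1}.
\]
Sum over $m<\ell$, and use~\eqref{eq:occ} and $T[k']+D\ge T[k'+1]$:
\[
\epsilon\,\E\sum_{m<\ell}\norm{X_m}^2\le b^2\sum_{k'<k}\big(T[k'+1]-T[k']\big)\big(T[k']+D\big)^{\rho-1}\le b^2\int_0^Tt^{\rho-1}dt=\frac{b^2T^\rho}\rho .
\]
Since $\beta/\rho=\bb$, this yields
\begin{equation}\label{eq:energy}
\E\sum_{m<\ell}\norm{X_m}^2\le36\,n\bb H^2R^2\,T^{1+\rho}.
\end{equation}

By Theorem~\ref{th:clock}, $Y_i[k]$ lies between $\frac34n\pi_iT$ and $\frac54n\pi_iT$. In particular, $Y_i[k]\ge3n$. Let $\Omega$ be the denominator of $\widehat z_i[k]$. Then
\[
Y_i[k]^2=\sum_{k'<k}\delta_i[k']y_i[k']\big(2Y_i[k']+y_i[k']\big)\le2\Omega+nY_i[k].
\]
Hence $\Omega\ge Y_i[k]^2/4\ge n^2\pi_i^2T^2/8$.

For the numerator, recall from the proof of Lemma~\ref{lem:dec} that $s_i[k_m]\le n\pi_iu_m$ when $i_m=i$. Use Lemma~\ref{lem:particle}, then~\eqref{eq:dec1} with $u_m^{1-\rho}\le2T^{1-\rho}$, and then the Cauchy--Schwarz inequality with~\eqref{eq:energy} and $\E\sum_{m<\ell}\ind\{i_m=i\}\le\frac54\pi_iT$:
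\begin{align*}
\Omega\norm{\widehat z_i[k]-\xs}
&\le n^2\pi_i\,\E\sum_{m<\ell}\ind\{i_m=i\}\,u_m\norm{U_m}\\
&\le2n^2\pi_iT^{1-\rho}\,\E\sum_{m<\ell}\ind\{i_m=i\}\big(12RD^\rho+\norm{X_m}\big)\\
&\le2n^2\pi_iT^{1-\rho}\Big(15RD^\rho\pi_iT+HR\,T^{1+\rho/2}\sqrt{45\,n\bb\pi_i}\Big).
\end{align*}
Dividing by $\Omega$ and using $1/\pi_i\le H$, we obtain
\[
\norm{\widehat z_i[k]-\xs}\le240R\,(D/T)^\rho+16R\sqrt{45\,n\bb H^3}\;T^{-\rho/2}.
\]
Now~\eqref{eq:elem} and $D^\rho\le D=\kappa\bb H$ give the claim, with $C_0=23040$. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}
Take two mutually connected agents, with $f_1(x)=\frac12(x-1)^2$, $f_2(x)=\frac12(x+1)^2$ and $x_i[0]=0$. Then $\xs=0$. Each share is used at the next activation of its addressee. Both agents are activated at even indices, and only one \emph{favored} agent at odd indices.

Fix an integer $\nu\ge1$ with $\nu/(\nu+1)>\theta$. For $j=1,2,\dots$, favor agent $1$ during a block of $2j^\nu$ indices, and then agent $2$ during a block of the same length. This schedule is $2$-bounded and in-order. We have $c_i[k]\sim3k/4$ for both agents. Hence $\alpha_i[k]\sim\alpha[k]:=B(3k/4)^{-\theta}$ and $p_1[K]/p_2[K]\to1$, so $\xs_K\to0$.

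By Lemma~\ref{lem:mix}(a), $\eta_i[k]\le16B\le1=1/M$. So the iterates are bounded, and $z_i[k]-\xbar[k]\to0$ by Lemma~\ref{lem:mix}(b). Let $v=1/3$ in the blocks that favor agent $1$, and $v=-1/3$ in the others. For even $k$, \eqref{eq:avg} gives
\[
\xbar[k+2]-v=\big(1-\tfrac32\alpha[k]\big)(\xbar[k]-v)+o(\alpha[k]).
\]
The block that contains $k$ has length of order $k^{\nu/(\nu+1)}$, and this length times $\alpha[k]$ tends to infinity. So $\xbar[k]-v=o(1)$ outside a vanishing initial fraction of each block. The average of $|\xbar[k]-\xs_K|^2$ therefore tends to $1/9$. \qed

\section{Conclusion}\label{sec:conclusion}

One extra scalar per agent makes AGP exact, at the best asymptotic order available to data-independent step-sizes. The same rule has guarantees that are polynomial in the delays, and that are independent of them when links deliver in order.

Three questions remain open. First, we do not know whether the $O(1/k^2)$ bound holds with a constant that is polynomial in $\tau$; we obtain such constants only at order $1/k$. Second, the exponent $\rho=1$ in Theorem~\ref{th:unbounded} needs $B$ to exceed a threshold that depends on the graph, and we have not optimized the powers of $n$ and $H$. Third, the weight clock relies on a fixed stationary distribution, so time-varying graphs need a different idea.

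\end{document}
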